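# SMALL DECOMPOSABLE DISTRIBUTIONS AND MAJORITY-LOGIC DECODING

Claude

*Autonomous unpublished manuscript*

**Abstract.** – For every $e\ge4$ there is an explicit subspace of $\mathbb F_2^n$, of dimension $(e\log n)^{O(\log\log e)}$, that is $e$-wise decomposable in the sense of Sitharam, with *disjoint* vectors in place of almost disjoint ones. Equivalently, there is a binary linear code of this redundancy with $e-1$ orthogonal checks at every step of a multi-step majority-logic decoder. A second construction has dimension $e^2(\log n)^{O(\log\log n)}$.

For $e$ at most polylogarithmic in $n$, the best earlier codes known to us, the Reed–Muller and finite geometry codes, have redundancy $(\log n)^{\Theta(\log e)}$. The new subspaces are linear pseudorandom generators for all Boolean functions whose projections to $e$ variables have correlation $o(1/n)$ with parity.

– A subspace that is not $e$-wise decomposable fails to fool some Boolean function whose parity correlations and Fourier tails at level $r$ are at most $2^{-r/e}$, even after any almost disjoint linear substitution.

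This is a converse to Sitharam's theorem, tight up to a factor $O(\log n)$ in $e$. It applies to duals of BCH codes, which answer her open question by being polylog-wise independent but not polylog-wise decomposable.

**Key words.** Pseudorandom generators; Majority-logic decoding; Fourier transforms.
**Subject classifications.** 68Q87, 94B35.

## 1. Introduction

Sitharam [21] showed that a subspace $S$ of $\mathbb F_2^n$ fools $AC^0$ circuits if it is $e$-wise decomposable for a suitable polylogarithmic $e$. This means that $S$ can be enlarged to $\mathbb F_2^n$, one dimension at a time, so that each new coset contains $e$ independent vectors with at most $\log n$ ones in any coordinate. Her goal was the conjecture of Linial and Nisan [11], since proved by Bazzi [2] for depth two and by Braverman [3] in general (see also [22]). Those proofs examine the gates of the circuit. Sitharam's proof needs only a bound on correlation with parity, so it is not confined to $AC^0$. Two questions about its reach remain.

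- $\star$ The argument is first given for *disjoint* vectors [21, Lemma 3.1], where only literals and constants are substituted into the function. Allowing almost disjoint vectors brings in the small subspaces of Nisan and Wigderson [16], [17], but the parity bound must then survive the substitution of parities of $\log n$ bits. How small can a decomposable subspace be if the vectors have to be disjoint?

- $\star\star$ Does the parity bound imply that any other subspaces are pseudorandom? In particular, is every polylog-wise independent subspace polylog-wise decomposable [21, Open Question 4.5]?

We call the subspaces in $\star$ *strictly* decomposable. They turn out to be a classical object. A subspace $S$ is strictly $e$-wise decomposable exactly when the code $S^\perp$ can be decoded by the multi-step majority logic of Reed [19] and Massey [15], using $e-1$ orthogonal checks per vote and any number of steps. Such a decoder corrects $\lfloor (e-1)/2\rfloor$ errors, and $\dim S$ is the redundancy of the code. Chains of subspaces also underlie the sequential code reduction of Rudolph and Hartmann [20].

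One-step decoding with $e\ge3$ forces redundancy $\Omega(\sqrt n)$, by a theorem of Rao and Vardy [18] found independently by Wootters; see [6] for the connection. With several steps, Reed–Muller codes of length $2^m$ achieve redundancy $\sum_{i<\lceil\log e\rceil}\binom mi$. For $e$ at most polylogarithmic this is $(\log n)^{\Theta(\log e)}$. The finite geometry codes ([14, Chapter 13], [4]) give a bound of the same form, and we know of no better one. BCH codes of the same distance need only $O(e\log n)$.

Our main result, Theorem 3.6, reduces the exponent from $\log e$ to $\log\log e$. For $e\ge 4$ it gives explicit strictly $e$-wise decomposable subspaces of dimensions

$$(e\log n)^{O(\log\log\min\{e,\log n\})}\qquad\text{and}\qquad e^2(\log n)^{O(\log\log n)}.$$

For polylogarithmic $e$, the first bound is $(\log n)^{O(\log\log\log n)}$. For $e=n^\epsilon$, the second is $n^{2\epsilon+o(1)}$, which is below the one-step barrier when $\epsilon<1/4$. We also prove a lower bound of $\Omega(e\log n)$ for subspaces of dimension at most $n/2$. We do not settle whether dimension polynomial in $e$ and $\log n$ is possible. For $AC^0$ itself, shorter seeds are known [13]. The advantage of the present generators is that they assume so little about the function to be fooled.

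The construction rests on a way of trading equivalent vectors for overlap. Suppose a vector has $\tau$ disjoint representatives modulo the part of the space already generated. Under suitable conditions, its multiples may then be allowed to overlap $\tau$ times, because colliding vectors can be moved to different representatives. Reed–Muller codes supply $2^j$ representatives at a cost of about $(\log n)^j$. We show that once overlap $t$ is allowed, $t^2$ representatives cost only a polynomial factor. Repeated squaring gives the double logarithm.

Question $\star\star$ has a negative answer, up to a logarithmic factor. Theorem 4.2 shows that every subspace that is not $e$-wise decomposable is distinguished from the uniform distribution by a function obeying both spectral bounds used in [21]: Håstad's parity bound and the tail bound of Linial, Mansour and Nisan [10]. The example requested in Sitharam's open question then comes from a classical weight argument.

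Section 2 fixes notation and collects known facts. Section 3 gives the constructions, and Section 4 the converse and the lower bound. Section 5 translates the results into generators and decoders.

## 2. Background and conventions

Logarithms are to base 2, and $e$ is always an integer parameter. The Hamming weight of $x$ is $|x|$. The mean of $f$ over a set $S$ is $\mathbb E_Sf$, and its mean over the whole domain is $\mathbb Ef$. For $g:\mathbb F_2^r\to\mathbb R$ we put $\hat g(v)=2^{-r}\sum_u(-1)^{\langle u,v\rangle}g(u)$.

The **overlap** of a list of binary vectors is the largest number of its members that have a 1 in the same coordinate. An independent set of vectors with overlap at most $t$ is **$t$-admissible**. For $B=\{b^1,\ldots,b^r\}$ and $y\in\mathbb F_2^n$, define

$$f_{B,y}(u)=f\Big(y+\sum_i u_ib^i\Big),\qquad u\in\mathbb F_2^r.$$

The coefficient $\hat f_{B,y}(1^r)$ is the correlation of $f_{B,y}$ with parity. When $t=1$, the function $f_{B,y}$ is a **projection** of $f$: each variable is replaced by a constant or a literal. If $f$ has a circuit of size $M$ and constant depth $d$, its projections satisfy $|\hat f_{B,y}(1^r)|\le2^{-\Omega(r/\log^{d-1}M)}$ [8].

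DEFINITION 2.1. *A subspace $S\subseteq\mathbb F_2^n$ of dimension $k$ has an **$(e,t)$-decomposition** if there is a chain of subspaces*

$$S=S_0\subset S_1\subset\cdots\subset S_{n-k}=\mathbb F_2^n,\qquad \dim S_i=k+i,$$

*in which every coset $S_i\setminus S_{i-1}$ contains a $t$-admissible set of size $e$. For $t=\lfloor\log n\rfloor$ this is the **$e$-wise decomposability** of [21]. For $t=1$ we say that $S$ is **strictly $e$-wise decomposable**.*

*A subspace $K$ is **$(e,t)$-closed** if no coset of $K$, other than $K$ itself, contains a $t$-admissible set of size $e$.*

FACT 2.2. *$S$ has an $(e,t)$-decomposition if and only if the only $(e,t)$-closed subspace containing $S$ is $\mathbb F_2^n$.*

PROOF. Suppose no proper subspace containing $S$ is closed. Starting from $S$, repeatedly adjoin a coset that violates closedness. This produces a decomposition.

Conversely, take a decomposition and a proper subspace $K\supseteq S$. Let $i$ be least with $S_i\not\subseteq K$. Then $S_i\setminus S_{i-1}$ lies in a single coset of $K$ different from $K$, so $K$ is not closed. □

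THEOREM 2.3 ([21, Theorem 3.8], rephrased). *Let $S$ have dimension $k$ and an $(e,t)$-decomposition. Suppose that $|\hat f_{B,y}(1^e)|\le\eta$ for every $y$ and every $t$-admissible $B$ of size $e$. Then $|\mathbb E_Sf-\mathbb Ef|\le(n-k)\eta$.*

PROOF. Let $B\subseteq S_i\setminus S_{i-1}$ be $t$-admissible of size $e$, and let $y$ be uniform in $S_{i-1}$. The point $y+\sum_j u_jb^j$ is uniform in $S_{i-1}$ when $|u|$ is even, and uniform in $S_i\setminus S_{i-1}$ when $|u|$ is odd. So the mean of $\hat f_{B,y}(1^e)$ is $\mathbb E_{S_{i-1}}f-\mathbb E_{S_i}f$. Sum over $i$. □

The following two results are used only in Section 4.

THEOREM 2.4.

*(i) (Edmonds [5]) Let $I$ be a finite family of vectors such that $|I\setminus I'|\ge e\,(\operatorname{rank}I-\operatorname{rank}I')$ for every subfamily $I'$. Then $I$ has $e$ pairwise disjoint subfamilies, each a basis of the span of $I$.*

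*(ii) (BCH and Carlitz–Uchiyama bounds [14, Chapter 9]) Let $n=2^m-1$ and $1\le w\le2^{m/2}/6$. The dual of the narrow-sense binary BCH code of length $n$ and designed distance $2w+1$ has dimension at most $wm$ and is $2w$-wise independent. Its non-zero words have weight at least $2^{m-1}-(w-1)2^{m/2}\ge n/3$.*

## 3. Small decomposable distributions

The goal of this section is Theorem 3.6. We fix $e\ge4$ throughout.

We index coordinates by a finite set $X$, and regard vectors as members of the algebra $\mathcal F(X)$ of functions $X\to\mathbb F_2$. The indicator of a condition $C$ is written $[C]$. For maps $\phi,\psi,\ldots$ defined on $X$, let $\mathcal F[\phi,\psi,\ldots]$ be the space of functions of $x$ that depend only on $(\phi(x),\psi(x),\ldots)$.

It is convenient to drop the requirement of independence.

DEFINITION 3.1. *A subspace $K\subseteq\mathcal F(X)$ is **$t$-stable** if it contains every list of $e$ functions, repetitions allowed, that are congruent modulo $K$ and have overlap at most $t$. A set $G\subseteq\mathcal F(X)$ is a **$t$-seed** on $X$ if the only $t$-stable subspace containing $G$ is $\mathcal F(X)$. The least size of a $t$-seed on $N$ points is denoted $\kappa_t(N)$.*

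Disjoint non-zero vectors are independent, so 1-stable means the same as $(e,1)$-closed. By Fact 2.2, the span of a 1-seed is strictly $e$-wise decomposable. Our task is therefore to bound $\kappa_1(n)$.

A $t$-stable subspace is also $t'$-stable for every $t'\le t$. If $t\ge e$, the list $g,\ldots,g$ has overlap at most $t$ for every $g$, so $\kappa_t(N)=0$.

The first lemma makes the trade described in the introduction.

LEMMA 3.2. *Let $K\subseteq\mathcal F(X)$ be $t$-stable, and let $\phi:X\to Z$ be any map. Let $a_1,\ldots,a_\tau\in\mathcal F(X)$ be a list of overlap at most $t$ such that*

$$(a_i+a_1)\cdot(g\circ\phi)\in K\qquad\text{for all } i \text{ and all } g\in\mathcal F(Z).$$

*Then $K'=\{g\in\mathcal F(Z):a_1\cdot(g\circ\phi)\in K\}$ is $\tau$-stable.*

PROOF. Clearly $K'$ is a subspace. Let $g_1,\ldots,g_e$ be congruent modulo $K'$, with overlap at most $\tau$. Put $g_{l,i}(z)=1$ if $g_l$ is the $i$-th member of the list that equals 1 at $z$, and $g_{l,i}(z)=0$ otherwise. Then $g_l=\sum_{i=1}^\tau g_{l,i}$. Define

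$$h_l=\sum_{i=1}^{\tau}a_i\cdot(g_{l,i}\circ\phi),\qquad 1\le l\le e.$$

By hypothesis, $h_l\equiv a_1\cdot(g_l\circ\phi)$ modulo $K$. Hence the $h_l$ are congruent modulo $K$.

Fix $x\in X$. If $h_l(x)=1$, then some $i$ has $a_i(x)=1$ and $g_{l,i}(\phi(x))=1$. Each $i$ serves at most one $l$, and at most $t$ indices $i$ have $a_i(x)=1$. So the $h_l$ have overlap at most $t$. Since $K$ is $t$-stable, they lie in $K$. Thus every $g_l$ lies in $K'$. □

Taking $t$ equal copies of one function gives a special case that we will use several times. For every $t$-stable $K$, every $a\in\mathcal F(X)$ and every $\phi:X\to Z$,

$$\{g\in\mathcal F(Z):a\cdot(g\circ\phi)\in K\}\ \text{ is } t\text{-stable}. \tag{3.1}$$

With $a=1$ and $\phi$ injective, this shows that a $t$-seed restricts to a $t$-seed on any subset. In particular, $\kappa_t(N)$ is non-decreasing in $N$.

The next lemma is the polynomial design of [16], [17] in the present language.

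LEMMA 3.3. *For $t\ge1$, $\ \kappa_t(N)<2e\cdot\max\{e,N^{1/(t+1)}\}$. In particular, $\kappa_t(2^m)<2e^2$ when $t\ge m$.*

PROOF. Let $Q$ be the least power of 2 that is at least $\max\{e,N^{1/(t+1)}\}$. Identify the $N$ points with distinct polynomials $P$ of degree at most $t$ over $\mathbb F_Q$. Choose $\Gamma\subseteq\mathbb F_Q$ of size $e-1$, and let $G$ consist of the functions $[P(\gamma)=c]$ for $\gamma\in\Gamma$ and $c\in\mathbb F_Q$.

Let $K\supseteq G$ be $t$-stable, and fix a point $P_0$. The $e$ functions

$$[P=P_0]\qquad\text{and}\qquad[P=P_0]+[P(\gamma)=P_0(\gamma)]\quad(\gamma\in\Gamma)$$

are congruent modulo $K$. At $P_0$ only the first equals 1. At any other point at most $t$ of them equal 1, since distinct polynomials agree in at most $t$ places. So $K$ contains the indicator of every point. □

The main step reduces overlap $t$ to a larger overlap $q$. It borrows two devices from interactive proofs [12], [1]: the low-degree extension, and the use of lines to merge two evaluations into one.

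LEMMA 3.4. *Let $t\ge1$, let $q\ge t+1$ be a prime power, and let $L\ge1$ satisfy $(t+1)^L\ge m$. Then*

$$\kappa_t(2^m)\ \le\ q^{L+1}+m\,q^{2L}\,\kappa_t(q^{2t+2})\,\kappa_q(2^m).$$

PROOF. Let $X=\{0,1\}^m$. Choose $H\subseteq\mathbb F_q$ of size $t+1$, and distinct points $p_1,\ldots,p_m\in H^L$. For $x\in X$, let $P_x$ be the polynomial in $L$ variables, of degree at most $t$ in each, that takes the value $x_i$ at $p_i$ and vanishes on the rest of $H^L$. Define maps on $X$ by

$$E_\alpha(x)=P_x(\alpha)\quad(\alpha\in\mathbb F_q^L),\qquad \pi_i(x)=(x_1,\ldots,x_i)\quad(0\le i\le m).$$

Let $Y$ be the set of pairs of univariate polynomials of degree at most $t$ over $\mathbb F_q$, so $|Y|=q^{2t+2}$. For $y\in Y$, write $y(\gamma)$ for the pair of values at $\gamma$.

Given $\alpha\ne\beta$ in $\mathbb F_q^L$, let $j$ be the first coordinate in which they differ. Let $\alpha^\gamma$ and $\beta^\gamma$ be the points obtained by changing that coordinate to $\gamma$. Define $W_{\alpha,\beta}:X\to Y$ by

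$$W_{\alpha,\beta}(x)(\gamma)=\big(P_x(\alpha^\gamma),\,P_x(\beta^\gamma)\big).$$

Taking $\gamma=\alpha_j$ and $\gamma=\beta_j$ shows that $W_{\alpha,\beta}(x)$ determines both $E_\alpha(x)$ and $E_\beta(x)$.

*The seed.* Take a smallest $t$-seed $U$ on $Y$ and, for $0\le i<m$, a smallest $q$-seed $G_i$ on $\{0,1\}^i$. Let $G$ consist of

(a) the functions $[E_\alpha=c]$, for $\alpha\in\mathbb F_q^L$ and $c\in\mathbb F_q$;

(b) the functions $(u\circ W_{\alpha,\beta})\cdot(g\circ\pi_i)$, for $\alpha\ne\beta$, $0\le i<m$, $u\in U$ and $g\in G_i$.

Its size is within the stated bound. Let $K\supseteq G$ be $t$-stable. We prove by induction on $i$ that

$$\mathcal F[\pi_i,E_\alpha]\subseteq K\qquad\text{for all }\alpha. \tag{3.2}$$

For $i=0$ this follows from (a). For $i=m$ it says that $K=\mathcal F(X)$, as required.

*The induction.* Assume (3.2) for some $i<m$. We show that

$$\mathcal F[\pi_i,E_\alpha,E_\beta]\subseteq K\qquad\text{for all }\alpha,\beta. \tag{3.3}$$

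Taking $\beta=p_{i+1}$ then gives (3.2) for $i+1$.

We prove (3.3) by a second induction, on the number of coordinates in which $\alpha$ and $\beta$ differ. If $\alpha=\beta$, it is (3.2). Otherwise put $W=W_{\alpha,\beta}$. For every $\gamma$, the points $\alpha^\gamma$ and $\beta^\gamma$ differ in one coordinate fewer, so

$$\mathcal F[\pi_i,E_{\alpha^\gamma},E_{\beta^\gamma}]\subseteq K\qquad\text{for all }\gamma\in\mathbb F_q. \tag{3.4}$$

First fix $g\in G_i$. By (3.1), the space $\{u\in\mathcal F(Y):(u\circ W)\cdot(g\circ\pi_i)\in K\}$ is $t$-stable. By (b) it contains $U$, so it is all of $\mathcal F(Y)$. In particular,

$$[W=y]\cdot(g\circ\pi_i)\in K\qquad\text{for all }y\in Y,\ g\in G_i. \tag{3.5}$$

Now fix $y\in Y$ instead, and consider the $q+1$ functions

$$a(x)=[W(x)=y],\qquad a_\gamma(x)=a(x)+[W(x)(\gamma)=y(\gamma)]\quad(\gamma\in\mathbb F_q).$$

They have overlap at most $t$. Indeed, if $W(x)=y$, only $a$ equals 1 at $x$. If $W(x)\neq y$, then $a(x)=0$, and $W(x)$ agrees with $y$ at no more than $t$ values of $\gamma$.

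The sum $a_\gamma+a$ depends only on $E_{\alpha^\gamma}$ and $E_{\beta^\gamma}$. So (3.4) gives $(a_\gamma+a)\cdot(g\circ\pi_i)\in K$ for every function $g$ on $\{0,1\}^i$. By Lemma 3.2, the space

$$\{g:[W=y]\cdot(g\circ\pi_i)\in K\}$$

is $(q+1)$-stable, and hence $q$-stable. By (3.5) it contains the $q$-seed $G_i$, so it contains every $g$.

As $y$ and $g$ vary, these products span $\mathcal F[\pi_i,W]$. That space contains $\mathcal F[\pi_i,E_\alpha,E_\beta]$, which proves (3.3). □

When $e$ is large, it is better to raise the overlap in a single step, following the order of Reed's decoder.

LEMMA 3.5. *For $1\le j\le m$,*

$$\kappa_1(2^m)\le\sum_{i<j}\binom mi+\binom mj\kappa_{2^j}(2^m).$$

PROOF. For $J\subseteq\{1,\ldots,m\}$, let $x_J$ be the restriction of $x\in\{0,1\}^m$ to $J$, and let $x^J=\prod_{i\in J}x_i$. Let $G_s$ be a smallest $2^j$-seed on $\{0,1\}^s$. Let $G$ consist of the monomials of degree less than $j$, together with the functions $x^J\cdot(g\circ\pi_s)$ where $|J|=j$, $s=\min J-1$ and $g\in G_s$.

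Let $K\supseteq G$ be 1-stable. We show by induction on $s$ that $\mathcal F[\pi_s,x_J]\subseteq K$ whenever $|J|=j$ and $s=\min J-1$. The case $s=m-j$ gives the lemma.

First, $\mathcal F[\pi_s,x_{J\setminus\{i\}}]\subseteq K$ for each $i\in J$. If $s=0$, this space is spanned by monomials of degree less than $j$. If $s>0$, it equals $\mathcal F[\pi_{s-1},x_{J'}]$ with $J'=(J\setminus\{i\})\cup\{s\}$, and the inductive hypothesis applies.

The $2^j$ functions $[x_J=y]$ are disjoint. One of them is $x^J$, and each differs from $x^J$ by a sum of monomials on proper subsets of $J$. By the previous paragraph, Lemma 3.2 applies, so $\{g:x^J\cdot(g\circ\pi_s)\in K\}$ is $2^j$-stable. It contains $G_s$, and therefore every $g$. Thus $K$ contains $x^I\cdot(g\circ\pi_s)$ for all $I\subseteq J$ and all $g$. These functions span $\mathcal F[\pi_s,x_J]$. □

If $2^j\ge e$, the last term in Lemma 3.5 vanishes, and we recover the Reed–Muller bound.

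THEOREM 3.6. *Let $e\ge4$, $n\ge16$, $m=\lceil\log n\rceil$ and $R=\lceil\log\log\min\{e,m\}\rceil$. There are strictly $e$-wise decomposable subspaces of $\mathbb F_2^n$ of dimension at most*

*(i) $(e^2m^{13})^{R+1}$;*

*(ii) $2e^2(m+1)^{\lceil\log m\rceil}$.*

*In each case a spanning set can be computed in time polynomial in $n$ and the stated bound.*

PROOF. Since $\kappa_1(n)\le\kappa_1(2^m)$, it suffices to bound the latter.

(i) Put $\Lambda=e^2m^{13}$, $t_0=1$, and $t_r=2^{2^r}$ for $r\ge1$. Fix $r<R$, and write $t=t_r$ and $q=t_{r+1}$. Then $t<m$ and $t+1\le q\le(t+1)^2$.

Let $L$ be least with $(t+1)^L\ge m$. Then $(t+1)^L\le m(t+1)\le m^2$, so $q^L\le m^4$. Also $q\le m^2$. Lemma 3.3 gives

$$\kappa_t(q^{2t+2})\le2e\max\{e,m^4\}\le e^2m^4.$$

Lemma 3.4 now yields $\kappa_t(2^m)\le m^6+\Lambda\,\kappa_q(2^m)$. Therefore

$$1+\kappa_{t_r}(2^m)\le\Lambda\,\big(1+\kappa_{t_{r+1}}(2^m)\big)\qquad(0\le r<R).$$

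Finally, $t_R\ge\min\{e,m\}$. If $t_R\ge e$, then $\kappa_{t_R}(2^m)=0$. If $t_R\ge m$, then $\kappa_{t_R}(2^m)<2e^2$ by Lemma 3.3. In both cases $1+\kappa_{t_R}(2^m)\le\Lambda$, and (i) follows.

(ii) Apply Lemma 3.5 with $j=\lceil\log m\rceil$. Then use Lemma 3.3 and the inequality $\sum_{i\le j}\binom mi\le(m+1)^j$.

For the running time, note that Lemmas 3.4 and 3.5 work with any seeds in place of smallest ones. Use the seeds built in the proofs, restricted to subsets where necessary. They satisfy the same estimates. Each resulting function is a product of explicitly listed monomials and indicators of polynomial evaluations, and can be evaluated in time polynomial in $e$ and $m$. □

## 4. Distributions that are not decomposable

We now return to general overlap $t$ and prove a converse to Theorem 2.3. The key point is that admissible vectors outside a closed subspace have large rank modulo that subspace.

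LEMMA 4.1. *Let $K$ be $(e,t)$-closed, and let $B$ be a $t$-admissible set of vectors outside $K$. Then the images of $B$ in $\mathbb F_2^n/K$ have rank at least $|B|/e$.*

PROOF. All ranks are taken modulo $K$. If the lemma fails, choose a minimal non-empty $I\subseteq B$ with $|I|\ge e\operatorname{rank}I$. Every proper subset $I'$ then has $|I'|\le e\operatorname{rank}I'$, so the hypothesis of Theorem 2.4(i) holds. Hence $I$ has disjoint subsets $I_1,\ldots,I_e$, each spanning the same non-zero subspace of $\mathbb F_2^n/K$.

Choose a non-zero element of that subspace, and represent it by a sum $c^l$ of members of $I_l$, for each $l$. The vectors $c^1,\ldots,c^e$ lie in one coset of $K$, different from $K$. They are independent, being sums over disjoint non-empty subsets of the independent set $B$. Their overlap is at most $t$, since $c^l$ can have a 1 only where some member of $I_l$ does. This contradicts closedness. □

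THEOREM 4.2. *Suppose $S\subseteq\mathbb F_2^n$ has no $(e,t)$-decomposition. Then there is a Boolean function $f$ with $\mathbb E_Sf=1$ and $\mathbb Ef\le1/2$ such that, for every $y$ and every $t$-admissible $B$ of any size,*

$$|\hat f_{B,y}(v)|\le2^{-|v|/e}\ \text{ for all }v,\qquad\sum_{|v|\ge r}\hat f_{B,y}(v)^2\le2^{-r/e}\ \text{ for all }r\ge0.$$

PROOF. By Fact 2.2, $S$ lies in a proper $(e,t)$-closed subspace $K$. Let $f$ be the indicator of $K$. The two means are as stated.

Fix $B$ and $y$. Let $\rho$ be the rank of $B$ modulo $K$, and let $N=\{u:\sum_i u_ib^i\in K\}$, a subspace of codimension $\rho$. If $f_{B,y}$ is identically zero, there is nothing to prove. Otherwise it is the indicator of a coset of $N$. Its Fourier coefficients then have absolute value $2^{-\rho}$ on the $2^\rho$ points of $N^\perp$, and vanish elsewhere.

If $b^i\in K$, the $i$-th unit vector lies in $N$, so $v_i=0$ for all $v\in N^\perp$. By Lemma 4.1, at most $e\rho$ members of $B$ lie outside $K$. Thus every $v\in N^\perp$ has $|v|\le e\rho$, which gives the first bound. The sum in the second bound is at most $2^{-\rho}$, and it vanishes unless $r\le e\rho$. □

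REMARK 4.3. Let $\mathcal H(D,t)$ be the class of Boolean functions with $|\hat f_{B,y}(1^{|B|})|\le2^{-|B|/D}$ for all $y$ and all $t$-admissible $B$. Take $D$ to be an integer. By Theorem 2.3, a $(\lceil D\log 3n\rceil,t)$-decomposition is sufficient for a subspace to fool $\mathcal H(D,t)$ with error $1/3$. By Theorem 4.2, a $(D,t)$-decomposition is necessary.

The obstruction also applies to the training sets of [21]. The function $f$ of Theorem 4.2 and the constant function 1 both satisfy the spectral bounds. They agree on $S$ and differ on at least half of $\mathbb F_2^n$. So no learner that queries only $S$ has error below $1/4$ on both.

The next fact supplies the example sought in [21, Open Question 4.5]. Its proof is the weight count that classically limits majority-logic decoding [14, Chapter 13].

FACT 4.4. *Let $S$ be the $2w$-wise independent subspace of Theorem 2.4(ii). Any $e$ distinct vectors in a coset of $S$ have overlap at least $(e-1)/6$. Consequently, $S$ has no $(e,t)$-decomposition when $e>6t+1$.*

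PROOF. Two vectors in the same coset differ in at least $n/3$ coordinates. So all but at most one of the $e$ vectors have weight at least $n/6$. Averaging over the coordinates gives the bound on the overlap. For $e>6t+1$, the proper subspace $S$ is therefore $(e,t)$-closed. □

Fix $l\ge1$, let $n=2^m-1$ be large, and take $w=e=\lceil\log^{3l}n\rceil$. The subspace is $\log^{3l}n$-wise independent, and any $e$ independent vectors in one of its cosets have overlap greater than $\log^l n$. This is the statement posed in [21].

These subspaces do fool $AC^0$ circuits of a given polynomial size and depth when $l$ is large enough [3]. Theorem 4.2 shows that this cannot be deduced from the two spectral bounds alone.

We end the section with a lower bound on the dimension. For large $e$ it adapts the sampling argument of Katz and Trevisan [9].

THEOREM 4.5. *If $e\ge3$ and $S\subseteq\mathbb F_2^n$ is strictly $e$-wise decomposable of dimension $k\le n/2$, then $k=\Omega(e\log n)$.*

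PROOF. Let $z$ be a non-zero word of $S^\perp$, and let $i$ be least with $z\notin S_i^\perp$. Then $z$ has odd intersection with every vector of $S_i\setminus S_{i-1}$, including $e$ disjoint ones. So $S^\perp$ has minimum distance at least $e$. The sphere-packing bound gives $2^k\ge\binom n{\lfloor(e-1)/2\rfloor}$. This proves the theorem for $e\le\sqrt n$, and shows that $k\ge1$.

Now let $e>\sqrt n$, and put $p=3k/(2n)\le3/4$. Form a random set $T$ by keeping each coordinate independently with probability $1-p$. Note that $1-p\ge\exp(-2p)$.

At each step of the decomposition, at least $e/2$ of the disjoint vectors have weight at most $2n/e$. Each of these is supported in $T$ with probability at least $\exp(-6k/e)$, independently of the others. So the probability that none is supported in $T$ is at most

$$\theta=\exp\big(-\tfrac e2\exp(-6k/e)\big).$$

Vectors chosen from different steps are linearly independent. Hence at most $|T|$ steps have a vector supported in $T$. Taking expectations gives $(n-k)(1-\theta)\le n-3k/2$, and so $\theta\ge1/(2n)$. Therefore

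$$k\ge\frac e6\ln\frac{e}{2\ln 2n}=\Omega(e\log n).\qquad\square$$

## 5. Pseudorandom generators and decoding algorithms

Theorems 2.3 and 3.6 combine to give a linear generator whose analysis uses only projections.

THEOREM 5.1. *Let $S$ be either subspace of Theorem 3.6, and let $f:\mathbb F_2^n\to\mathbb R$. If every projection $g$ of $f$ to $e$ variables has $|\hat g(1^e)|\le\eta$, then*

$$|\mathbb E_Sf-\mathbb Ef|\le n\eta.$$

REMARK 5.2. The restriction to projections matters for classes that are sensitive to degree. Fix an odd modulus $M$ and a degree $\Delta$. By work of Bourgain and of Green, Roy and Straubing [7], there is a $\mu<1$ such that

$$\Big|\,2^{-e}\sum_{u\in\{0,1\}^e}(-1)^{|u|}\zeta^{P(u)}\Big|\le\mu^e$$

for every $M$-th root of unity $\zeta$ and every integer polynomial $P$ of degree at most $\Delta$. Substituting parities of $\log n$ bits can multiply the degree by $\log n$, whereas projections do not increase it.

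A Boolean function of $P(x)\bmod M$ is a combination of $M$ such exponentials, with coefficients of modulus at most 1. Take $e=C\lceil\log n\rceil$ for a large constant $C=C(M,\Delta)$. Theorem 5.1 then gives one subspace, of dimension $(\log n)^{O(\log\log\log n)}$, that fools all these functions to within $1/n$.

We turn to decoding. Vectors $c^1,\ldots,c^J$ are **orthogonal on** $b$ if each equals 1 throughout the support of $b$, and no two of them have a 1 in the same coordinate outside it.

DEFINITION 5.3 ([15]). *A binary linear code is **multi-step orthogonalizable with $J$ checks** if the following process can reach $\mathbb F_2^n$. Start with the space of parity checks of the code. Repeatedly adjoin a vector on which $J$ members of the current space are orthogonal, and take the span. The number of steps is not restricted.*

THEOREM 5.4. *A subspace $S$ is strictly $e$-wise decomposable if and only if $S^\perp$ is multi-step orthogonalizable with $e-1$ checks. In that case, $\lfloor(e-1)/2\rfloor$ errors can be corrected using additions over $\mathbb F_2$ and at most $n$ majority votes of size $e$.*

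*For $e\ge4$ and $n\ge16$, explicit codes of this kind exist with redundancy at most either bound of Theorem 3.6. Every such code of rate at least $1/2$ has $e=O(n/\log n)$.*

PROOF. The vectors $c^1,\ldots,c^{e-1}$ are orthogonal on $b$ exactly when $b,\,b+c^1,\ldots,b+c^{e-1}$ are disjoint. This proves the equivalence.

Let $z$ be an error vector with $|z|<e/2$. The received word determines $\langle z,s\rangle$ for all $s\in S$. Suppose these inner products are known on $S_{i-1}$, and let $b^1,\ldots,b^e$ be disjoint vectors in $S_i\setminus S_{i-1}$. The $e$ values $\langle z,b^1+b^l\rangle$, $1\le l\le e$, are known. The $l$-th equals $\langle z,b^1\rangle$ unless $z$ meets $b^l$, which happens for fewer than $e/2$ indices. A majority vote therefore gives $\langle z,b^1\rangle$, and with it the inner products on $S_i$. After the last step, $z$ is known.

The remaining statements are Theorems 3.6 and 4.5. □

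OPEN QUESTION 5.5. *Are there strictly $e$-wise decomposable subspaces of dimension polynomial in $e$ and $\log n$? Alternatively, must the exponent of $\log n$ tend to infinity with $e$?*

## References

[1] L. BABAI, L. FORTNOW, L. LEVIN, M. SZEGEDY, Checking computations in polylogarithmic time. In *Proc. 23rd ACM Symp. Theory of Computing*, 1991.

[2] L. BAZZI, Polylogarithmic independence can fool DNF formulas. *SIAM J. Computing* **38** (6), 2009.

[3] M. BRAVERMAN, Polylogarithmic independence fools $AC^0$ circuits. *J. ACM* **57** (5), 2010.

[4] R. DELA CRUZ, A. WASSERMANN, Majority-logic decoding with subspace designs. arXiv:1907.03344, 2019.

[5] J. EDMONDS, Lehman's switching game and a theorem of Tutte and Nash-Williams. *J. Res. Nat. Bur. Standards* **69B**, 1965.

[6] A. FAZELI, A. VARDY, E. YAAKOBI, PIR with low storage overhead: coding instead of replication. arXiv:1505.06241, 2015.

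[7] F. GREEN, A. ROY, H. STRAUBING, Bounds on an exponential sum arising in Boolean circuit complexity. *C. R. Math. Acad. Sci. Paris* **341**, 2005.

[8] J. HÅSTAD, On the correlation of parity and small-depth circuits. *SIAM J. Computing* **43** (5), 2014.

[9] J. KATZ, L. TREVISAN, On the efficiency of local decoding procedures for error-correcting codes. In *Proc. 32nd ACM Symp. Theory of Computing*, 2000.

[10] N. LINIAL, Y. MANSOUR, N. NISAN, Constant depth circuits, Fourier transform, and learnability. *J. ACM* **40** (3), 1993.

[11] N. LINIAL, N. NISAN, Approximate inclusion-exclusion. *Combinatorica* **10** (4), 1990.

[12] C. LUND, L. FORTNOW, H. KARLOFF, N. NISAN, Algebraic methods for interactive proof systems. *J. ACM* **39** (4), 1992.

[13] X. LYU, Improved pseudorandom generators for $AC^0$ circuits. In *Proc. 37th Computational Complexity Conference*, 2022; arXiv:2301.10102.

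[14] F. J. MACWILLIAMS, N. J. A. SLOANE, *The Theory of Error-Correcting Codes*. North-Holland, 1977.

[15] J. L. MASSEY, *Threshold Decoding*. MIT Press, 1963.

[16] N. NISAN, Pseudorandom bits for constant depth circuits. *Combinatorica* **11** (1), 1991.

[17] N. NISAN, A. WIGDERSON, Hardness vs. randomness. *J. Comput. System Sci.* **49** (2), 1994.

[18] S. RAO, A. VARDY, Lower bound on the redundancy of PIR codes. arXiv:1605.01869, 2016.

[19] I. S. REED, A class of multiple-error-correcting codes and the decoding scheme. *IRE Trans. Information Theory* **4**, 1954.

[20] L. D. RUDOLPH, C. R. P. HARTMANN, Decoding by sequential code reduction. *IEEE Trans. Information Theory* **19** (4), 1973.

[21] M. SITHARAM, Pseudorandom generators and learning algorithms for $AC^0$. *Computational Complexity* **5**, 1995.

[22] A. TAL, Tight bounds on the Fourier spectrum of $AC^0$. In *Proc. 32nd Computational Complexity Conference*, 2017.
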